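\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm, right=3cm, bottom=3cm]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{H}}

\begin{document}

\title{Sharp $H^1$ stability rates for LSI under moment assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For normalized and centered functions with small deficit $\delta$ in the Gaussian logarithmic Sobolev inequality, we determine the optimal rate of $H^1$ stability when a convex superquadratic radial moment is bounded by a number above its Gaussian value. For the fourth moment the rate is $(\delta/\ln(1/\delta))^{1/4}$. This answers questions of Brigati, Dolbeault, and Simonov. For $K$-sub-Gaussian densities, $K\ge1$, we prove a dimension-free gradient estimate whose constant is optimal for $K=1$ and for $K\ge 9$.
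\end{abstract}
\maketitle

\section{Introduction}

Let $d\gamma=(2\pi)^{-\frac n2}e^{-\frac{|x|^2}{2}}dx$ on $\R^n$, let $\|\cdot\|_2$ be the norm of $L^2(\gamma)$, and let $\|v\|_{H^1}^2=\|v\|_2^2+\|\nabla v\|_2^2$. A real function $u\in H^1(\gamma)$ is \emph{normalized} if $\|u\|_2=1$ and \emph{centered} if $\int xu^2d\gamma=0$. Dolbeault, Esteban, Figalli, Frank, and Loss \cite[Corollary 1.2]{DEFFL} found an absolute constant $\kappa>0$ such that the deficit in the logarithmic Sobolev inequality (LSI) of a normalized $u$ satisfies
\begin{equation}\label{L2}
\delta(u):=2\int|\nabla u|^2d\gamma-\int u^2\ln u^2\,d\gamma\ \ge\ \kappa\inf_{a\in\R^n,\,c\in\R}\|u-ce^{a\cdot x}\|_2^2 .
\end{equation}
If $u$ is also centered and $\delta(u)=0$, then $|u|=1$ \cite{Ca}. The deficit alone does not control the $H^1$ distance from $|u|$ to $1$. Set $m_p(u)=\int|x|^pu^2d\gamma$. For normalized and centered functions, Indrei \cite[Theorem 1.1]{In} showed that a sequence with $\delta(u_k)\to0$ satisfies $|u_k|\to1$ in $H^1(\gamma)$ exactly when $m_2(u_k)\to n$, and that
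\begin{equation}\label{old}
\big\||u|-1\big\|_{H^1}^2\le C_{n,\alpha}\big(\delta(u)^{\frac12}+\delta(u)\big)\qquad\text{if } m_4(u)\le\alpha .
\end{equation}
(The weight $e^{-\pi|x|^2}$ used there differs from ours by a dilation, which preserves the deficit.) Brigati, Dolbeault, and Simonov \cite[Theorem 1]{BDS1} obtained the linear bound $\|\nabla u\|_2^2\le C_{a,M}\,\delta(u)$ for normalized and centered $u$ such that
\begin{equation}\label{bds}
\iint e^{a|x-y|^2}u(x)^2u(y)^2\,d\gamma(x)d\gamma(y)\le M,\qquad a>0 .
\end{equation}
They ask whether the exponent in \eqref{old} is optimal \cite[\S3.2.3]{BDS2}, whether an exponential moment can replace \eqref{bds} \cite[\S1.2]{BDS1}, and what holds between a second moment bound and \eqref{bds} \cite[\S2.1]{BDS1}.

We address these questions through a two-sided estimate that needs no moment assumption. For $d>0$ put
$$
L(d)=\max\Big\{e,\ln\frac1d\Big\},\qquad \varepsilon(d)=\frac{d}{L(d)},
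$$
and let $T(u)$ be the largest second moment carried by a set of mass at most $\varepsilon(\delta(u))$:
$$
T(u)=\sup\Big\{\int_E|x|^2u^2d\gamma\ :\ \int_Eu^2d\gamma\le\varepsilon(\delta(u))\Big\}.
$$
A probability measure $\mu$ is \emph{$K$-sub-Gaussian} if $\int e^{\theta\cdot x}d\mu\le e^{K|\theta|^2/2}$ for all $\theta\in\R^n$. Such a measure is centered.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following properties. Let $n\ge1$, let $u\in H^1(\gamma)$ be normalized and centered with $\delta=\delta(u)>0$, and let $L=L(\delta)$.

\smallskip
\noindent 1. One has
$$
\frac{\delta+T(u)}{18+4n/L}\ \le\ \big\||u|-1\big\|_{H^1}^2\ \le\ C\delta+\Big(\frac14+C\,\frac{\ln L}{L}\Big)T(u).
$$
In particular, if $\delta\le e^{-n}$, then $\||u|-1\|_{H^1}^2$ and $\delta+T(u)$ agree up to absolute factors.

\smallskip
\noindent 2. For every $p>2$,
$$
\big\||u|-1\big\|_{H^1}^2\le C\delta+C\,m_p(u)^{\frac2p}\Big(\frac{\delta}{L}\Big)^{1-\frac2p}.
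$$

\noindent 3. If $u^2d\gamma$ is $K$-sub-Gaussian with $K\ge1$, then
$$
\big\||u|-1\big\|_2^2\le K\delta,\qquad \|\nabla u\|_2^2\le A_K\,\delta,\qquad
A_K=\begin{cases}\frac{K+1}{2},&1\le K<9,\\[2pt] \frac K2,&K\ge9.\end{cases}
$$
\end{theorem}

To describe the optimal rates, let $\Psi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with
$$
\Psi(0)=0,\qquad \lim_{s\to\infty}\frac{\Psi(s)}{s}=\infty,\qquad \alpha_0:=\int\Psi(|x|^2)\,d\gamma<\infty .
$$
For $\alpha\ge\alpha_0$, the best modulus of stability under the corresponding moment bound is
$$
\omega(d)=\sup\Big\{\big\||u|-1\big\|_{H^1}^2:\ u\text{ normalized, centered},\ \int\Psi(|x|^2)u^2d\gamma\le\alpha,\ \delta(u)\le d\Big\}.
$$

\begin{theorem}\label{opt}
Fix $n\ge1$, $\Psi$, and $\alpha$. Asymptotic relations refer to $d\to0^+$.

\smallskip
\noindent 1. If $\alpha>\alpha_0$, then
$$
\omega(d)=\Big(\frac14+o(1)\Big)\,\varepsilon(d)\,\Psi^{-1}\Big(\frac{\alpha-\alpha_0}{\varepsilon(d)}\Big)+O(d),
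$$
and $\omega(d)=O(d)$ if and only if $\liminf_{s\to\infty}s^{-1}\ln\Psi(s)>0$.

\smallskip
\noindent 2. Let $\Psi(s)=s^{p/2}$ with $p>2$, so that the constraint is $m_p(u)\le\alpha$. If $\alpha>m_p(1)$, then
$$
\omega(d)\sim\frac14\big(\alpha-m_p(1)\big)^{\frac2p}\Big(\frac{d}{\ln(1/d)}\Big)^{1-\frac2p}.
$$
If $\alpha=m_p(1)$, then for small $d$ the modulus $\omega(d)$ lies between two positive constant multiples of $d^{1-\frac1p}\big(\ln\frac1d\big)^{\frac2p-1}$.

\smallskip
\noindent 3. For every $K\ge1$, the constant $A_K$ in Theorem \ref{main} cannot be replaced by a number smaller than $\max\{1,K/2\}$. Hence it is optimal, in every dimension, for $K=1$ and for $K\ge9$.
\end{theorem}

The upper bounds rest on the next lemma. Here $\Ent(\nu|\mu)=\int\ln\frac{d\nu}{d\mu}\,d\nu$ is the relative entropy, which is $+\infty$ unless $\nu\ll\mu$, and $b(\nu)=\int x\,d\nu$ is the barycenter.

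\begin{lemma}\label{key}
Let $u\in H^1(\gamma)$ be normalized, $d\mu=u^2d\gamma$, $K\ge1$, and let $W\ge0$ be continuous and $\mu$-integrable. Suppose that every compactly supported probability measure $\nu$ satisfies
\begin{equation}\label{bary}
\frac12|b(\nu)|^2\le K\,\Ent(\nu|\mu)+\int W\,d\nu .
\end{equation}
Then
$$
\int u^2\ln u^2\,d\gamma\le K\delta(u)+\int W\,d\mu .
$$
\end{lemma}

With $p=4$ and $\alpha>m_4(1)=n(n+2)$, Theorem \ref{opt} gives
$$
\omega(d)\sim\frac14\sqrt{\alpha-n(n+2)}\ \sqrt{\frac{d}{\ln(1/d)}}\,.
$$
So for these $\alpha$ the exponent in \eqref{old} cannot be raised, although the rate improves by a logarithm. With $\Psi(s)=\cosh(a\sqrt s)-1$ and $\alpha>\alpha_0$, one finds $\omega(d)\sim\frac{1}{4a^2}\,d\ln\frac1d$. Since $\||u|-1\|_{H^1}^2\le3\|\nabla u\|_2^2$ by \eqref{D} below, an exponential moment bound alone does not yield the linear estimate of \cite{BDS1}. Among the constraints defined by some $\Psi$ and $\alpha>\alpha_0$, a linear estimate holds only for those that bound $\int e^{a|x|^2}u^2d\gamma$ for some $a>0$.

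Part 3 of Theorem \ref{main} shows that Gaussian decay is needed only for the one-dimensional marginals. Condition \eqref{bds} implies its hypothesis (Remark \ref{rem}). The converse fails with dimension-free constants: for $u=1$ and $a<\frac14$ the integral in \eqref{bds} is $(1-4a)^{-n/2}$, whereas $K=1$. For $K\ge9$, the gradient estimate is the LSI with best constant in the $K$-sub-Gaussian class:
$$
\int u^2\ln u^2\,d\gamma\le2\Big(1-\frac1K\Big)\int|\nabla u|^2d\gamma .
$$
We do not determine the best constant for $1<K<9$.

Linear estimates were proved earlier by Indrei and Marcon \cite{IM} under bounds on the Hessian of $\ln u^2$, and by Fathi, Indrei, and Ledoux \cite{FIL} when $u^2d\gamma$ satisfies a Poincar\'e inequality. A sub-Gaussian measure may have disconnected support, so it need not satisfy either assumption. For estimates under second moment bounds see \cite{BGRS,IK}. Our test functions place a small mass far from the origin. They are variants of the counterexamples of Kim \cite{Kim} and of Eldan, Lehec, and Shenfeld \cite{ELS}.

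To prove Lemma \ref{key}, we replace $\mu$ by the minimizer of a functional penalized by $\Ent(\cdot|\mu)$. The second variation shows that this minimizer satisfies a Poincar\'e inequality, so that \cite{FIL} applies to it. Proving stability through a penalized problem is the idea of the selection principle of Cicalese and Leonardi \cite{CL}, and it was combined with second variations for Gaussian isoperimetry in \cite{BBJ}. The study of minimizers of logarithmic Sobolev functionals goes back to Rothaus \cite{Ro}. To verify \eqref{bary} we adapt arguments of Bobkov and G\"otze \cite{BG} and of Bolley and Villani \cite{BV}. The constant $K/2$ also uses the classical optimality condition for maximum likelihood mixtures \cite{Cs,Li}.

\section{Proofs}

Since $|\nabla|u||=|\nabla u|$ a.e., we assume $u\ge0$ throughout. Let $\mathcal F$ be the set of measures $d\nu=v^2d\gamma$ with $v\in H^1(\gamma)$ nonnegative and normalized. For $\nu\in\mathcal F$ write
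$$
\Ent(\nu)=\Ent(\nu|\gamma),\qquad \I(\nu)=4\|\nabla v\|_2^2,\qquad \delta(\nu)=\tfrac12\I(\nu)-\Ent(\nu)=\delta(v).
$$
The inequality $v^2\ln v^2\ge2v^2-2v$ and the definition of the deficit give
\begin{equation}\label{D}
\|v-1\|_2^2\le\Ent(\nu),\qquad \|\nabla v\|_2^2=\tfrac12\big(\Ent(\nu)+\delta(\nu)\big).
\end{equation}
We use the weak lower semicontinuity of the relative entropy and the entropy inequality
\begin{equation}\label{DV}
\int g\,d\nu\le\Ent(\nu|\sigma)+\ln\int e^g\,d\sigma,
\end{equation}
valid for probability measures $\nu,\sigma$ if $g\ge0$ or $g\in L^1(\nu)$. In particular, every $\nu\in\mathcal F$ has a finite second moment. Its centered translate $\bar\nu$ belongs to $\mathcal F$, and with $b=b(\nu)$ one has (see \cite[Corollary 2]{FIL} and its proof)
\begin{equation}\label{tr}
\Ent(\bar\nu)=\Ent(\nu)-\frac{|b|^2}{2},\qquad \I(\bar\nu)=\int\Big|\frac{2\nabla v}{v}-b\Big|^2d\nu=\I(\nu)-|b|^2 .
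\end{equation}

Next, let $\nu\in\mathcal F$ be centered and $K\ge1$. Suppose that
\begin{equation}\label{P}
\int\phi^2d\nu\le K\int|\nabla\phi|^2d\nu\qquad\text{for all smooth $\phi$ with }\int\phi\,d\nu=0 .
\end{equation}
Then \cite[Theorem 1]{FIL} states that $\Ent(\nu)\le\frac12c(\lambda)\I(\nu)$, where $\lambda=1/K$, $c(1)=\frac12$, and $c(\lambda)=\frac{1-\lambda+\lambda\ln\lambda}{(1-\lambda)^2}$ for $\lambda<1$. No further regularity is needed. Indeed, the Ornstein--Uhlenbeck flow makes the density smooth and positive, preserves the centering and \eqref{P}, and decreases $\I$ \cite[\S2]{FIL}, while $\Ent$ is lower semicontinuous. The elementary inequality $\ln\frac1\lambda\ge\frac{2(1-\lambda)}{1+\lambda}$ on $(0,1]$ gives $c(\lambda)\le\frac1{1+\lambda}$. Hence \eqref{P} implies
\begin{equation}\label{FIL}
(K+1)\,\Ent(\nu)\le\frac K2\,\I(\nu).
\end{equation}

Finally, let $\nu=\sum p_i\nu_i$ be a finite convex combination of measures in $\mathcal F$, and let $S=-\sum p_i\ln p_i$. Since $\nu\ge p_i\nu_i$ and $\I$ is convex (cf.\ \cite{ELS}),
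\begin{equation}\label{mix}
\Ent(\nu)\ge\sum p_i\Ent(\nu_i)-S,\qquad \delta(\nu)\le\sum p_i\delta(\nu_i)+S .
\end{equation}

\begin{proof}[Proof of Lemma \ref{key}]
For $\nu\in\mathcal F$ define
$$
\Phi(\nu)=\frac K2\I(\nu)-(K+1)\Ent(\nu)+K\,\Ent(\nu|\mu)+\int W\,d\nu .
$$
The assertion is that $\Phi(\mu)\ge0$. Let $\mathcal F_R$ consist of the measures $v^2d\gamma\in\mathcal F$ with $v\in H^1_0(B_R)$. Take $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ near the origin. For large $R$ set
$$
d\mu_R=z_R^{-1}\chi(x/R)^2\,d\mu,\qquad z_R=\int\chi(x/R)^2d\mu .
$$
Then $\mu_R\in\mathcal F_R$. As $R\to\infty$, we have $z_R\to1$ and $\chi(\cdot/R)u\to u$ in $H^1(\gamma)$. Therefore $\I(\mu_R)\to\I(\mu)$ and $\liminf\Ent(\mu_R)\ge\Ent(\mu)$. Also $\Ent(\mu_R|\mu)\le-\ln z_R\to0$ and $\int Wd\mu_R\to\int Wd\mu$. Thus $\Phi(\mu_R)<\infty$ and $\limsup\Phi(\mu_R)\le\Phi(\mu)$. It suffices to prove that $\Phi\ge0$ on $\mathcal F_R$ for each large $R$.

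We first show that $\Phi$ attains its minimum on $\mathcal F_R$. Choose $q>2$ such that $H_0^1(B_R)$ embeds compactly in $L^q(B_R)$. By the Jensen and Sobolev inequalities, every $d\nu=v^2d\gamma$ in $\mathcal F_R$ satisfies
$$
\Ent(\nu)\le\frac{2}{q-2}\ln\int v^q\,d\gamma\le C_{n,R}\big(1+\ln(1+\I(\nu))\big).
$$
The last two terms of $\Phi$ are nonnegative. So $\Phi$ is bounded below on $\mathcal F_R$, and along a minimizing sequence the functions $v$ are bounded in $H_0^1(B_R)$. A subsequence converges weakly in $H_0^1(B_R)$ and strongly in $L^q(B_R)$. Under this convergence $\Ent(\nu)$ and $\int Wd\nu$ are continuous, while $\I(\nu)$ and $\Ent(\nu|\mu)$ are lower semicontinuous. Hence there is a minimizer $d\nu=v^2d\gamma$, and $\Ent(\nu|\mu)<\infty$.

Let $\phi\in C^\infty(\R^n)$ with $\int\phi\,d\nu=0$. For small $|s|$, the measure $d\nu_s=(1+s\phi)d\nu$ belongs to $\mathcal F_R$, and
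$$
\I(\nu_s)=4\int(1+s\phi)|\nabla v|^2d\gamma+4s\int v\nabla v\cdot\nabla\phi\,d\gamma+s^2\int\frac{|\nabla\phi|^2}{1+s\phi}\,d\nu .
$$
For both $\sigma=\gamma$ and $\sigma=\mu$,
$$
\Ent(\nu_s|\sigma)=\int(1+s\phi)\ln\frac{d\nu}{d\sigma}\,d\nu+\int(1+s\phi)\ln(1+s\phi)\,d\nu .
$$
The first integral is affine in $s$, so the two entropies have the same second derivative $\int\phi^2d\nu$ at $s=0$. Consequently
$$
0\le\frac{d^2}{ds^2}\Big|_{s=0}\Phi(\nu_s)=K\int|\nabla\phi|^2d\nu-\int\phi^2d\nu .
$$
Thus $\nu$ satisfies \eqref{P}, and so does its translate $\bar\nu$. By \eqref{tr},
$$
\Phi(\nu)=\Big[\frac K2\I(\bar\nu)-(K+1)\Ent(\bar\nu)\Big]+\Big[K\,\Ent(\nu|\mu)+\int Wd\nu-\frac12|b(\nu)|^2\Big].
$$
The first bracket is nonnegative by \eqref{FIL}, and the second by \eqref{bary}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $d\mu=u^2d\gamma$, $\Ent=\Ent(\mu)$, and $T=T(u)$. The letter $C$ denotes absolute constants which may change from line to line.

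\medskip
\noindent 1. For the lower bound, let $g=\big(\frac{|x|^2}{4}-L-\frac n2\big)_+$. Then
$$
\int e^g\,d\gamma\le1+e^{-L-\frac n2}\,2^{\frac n2}\le1+\delta ,
$$
so \eqref{DV} and \eqref{D} give $\int g\,d\mu\le\Ent+\delta=2\|\nabla u\|_2^2$. Since $|x|^2\le4L+2n+4g$,
$$
T\le(4L+2n)\frac{\delta}{L}+8\|\nabla u\|_2^2 .
$$
Together with $\delta\le2\|\nabla u\|_2^2$, this yields $\delta+T\le(18+4n/L)\|\nabla u\|_2^2$.

We turn to the upper bound. As $\mu$ is absolutely continuous, there is $r\ge0$ with $\mu(|x|>r)=\min\{\delta/L,1\}$, and the set $\{|x|>r\}$ attains the supremum defining $T$. In particular $T\ge\min\{\delta/L,1\}\,m_2(u)$.

Let $\delta_0\in(0,e^{-e})$ be an absolute constant, small enough for Steps 1 and 4 below. Suppose first that $\delta>\delta_0$. Then $m_2(u)\le CT$. By Jensen's inequality, \eqref{bary} holds with $K=1$ and $W=|x|^2/2$. Lemma \ref{key} gives $\Ent\le\delta+m_2(u)/2$, and then \eqref{D} gives $\|u-1\|_{H^1}^2\le2\delta+CT$. This suffices, because $\frac{\ln L}{L}$ is bounded below for $\delta>\delta_0$. From now on $\delta\le\delta_0$, so that $L=\ln(1/\delta)$.

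\smallskip
\emph{Step 1: a nearby Gaussian.} For $b\in\R^n$ let $u_b=e^{\frac{b\cdot x}{2}-\frac{|b|^2}{4}}$, so that $d\gamma_b=u_b^2d\gamma$ is the translate of $\gamma$ by $b$. Since $0\le\int uu_b\,d\gamma\le1$,
$$
\inf_c\|u-cu_b\|_2^2=1-\Big(\int uu_b\,d\gamma\Big)^2\ge1-\int uu_b\,d\gamma=\frac12\|u-u_b\|_2^2 .
$$
By \eqref{L2} we can therefore fix $b$ with
\begin{equation}\label{near}
\|u-u_b\|_2^2\le C\delta .
\end{equation}
Applying \eqref{DV} to $g=(\theta\cdot x)^2/4$ shows that
\begin{equation}\label{cov}
\Lambda:=\sup_{|\theta|=1}\int(\theta\cdot x)^2d\mu\le4\Ent+2 .
\end{equation}
Choose a unit vector $\theta$ with $\theta\cdot b=|b|$. Since $u$ is centered,
$$
|b|=\int(\theta\cdot x)(u_b-u)(u_b+u)\,d\gamma\le\|u-u_b\|_2\Big(\sqrt{1+|b|^2}+\sqrt\Lambda\Big).
$$
Hence $|b|^2\le C\delta(1+|b|^2+\Lambda)$, and for small $\delta_0$ the term $C\delta|b|^2$ can be absorbed. Also $\|u_b-1\|_2^2=2-2e^{-|b|^2/8}\le|b|^2/4$. It follows that
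\begin{equation}\label{cen}
|b|^2+\|u-1\|_2^2\le C\delta(1+\Ent).
\end{equation}

\emph{Step 2: a truncated exponential moment.} Define
$$
k=2+\frac{r^2}{2(L-2\ln L)},\qquad Z=\sup_{|\theta|=1}\int\exp\Big(\frac{\min\{(\theta\cdot x)^2,r^2\}}{2k}\Big)d\mu\ \ge1 .
$$
The choice of $k$ ensures $e^{r^2/(4k)}\le\delta^{-1/2}L^{-1}$. Since $k\ge2$, for $|\theta|=1$ we have
$$
\int e^{\frac{(\theta\cdot x)^2}{2k}}d\gamma_b=\Big(\frac{k}{k-1}\Big)^{\frac12}e^{\frac{(\theta\cdot b)^2}{2(k-1)}}\le e^{\frac{1+|b|^2}{2(k-1)}}\le e^{\frac{1+|b|^2}{k}} .
$$
Write $u=u_b+(u-u_b)$. The triangle inequality in $L^2(\gamma)$ and \eqref{near} give
$$
\sqrt Z\le e^{\frac{1+|b|^2}{2k}}+e^{\frac{r^2}{4k}}\|u-u_b\|_2\le e^{\frac{1+|b|^2}{2k}}\Big(1+\frac CL\Big).
$$
Thus $k\ln Z\le1+|b|^2+Ck/L$. By \eqref{cov} and \eqref{cen},
\begin{equation}\label{K}
K:=k+2k\ln Z+\Lambda\le k\Big(1+\frac CL\Big)+C(1+\Ent).
\end{equation}

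\emph{Step 3: the barycenter inequality.} We claim that \eqref{bary} holds with this $K$ and with $W=\frac12(|x|^2-r^2)_+$. Let $d\nu=h\,d\mu$ be a compactly supported probability measure with $J:=\Ent(\nu|\mu)<\infty$. Choose a unit vector $\theta$ with $\theta\cdot b(\nu)=|b(\nu)|$, and set $V=\int(\theta\cdot x)^2d\nu$. Then $|b(\nu)|^2\le V$. Taylor's formula gives $\frac{(h-1)^2}{h+1}\le2(h\ln h-h+1)$. As $\mu$ is centered, we also get
$$
|b(\nu)|^2=\Big(\int(\theta\cdot x)(h-1)\,d\mu\Big)^2\le\int\frac{(h-1)^2}{h+1}d\mu\int(\theta\cdot x)^2(h+1)\,d\mu\le2J(V+\Lambda).
$$
Next, $(\theta\cdot x)^2\le\min\{(\theta\cdot x)^2,r^2\}+2W$, so \eqref{DV} implies
$$
V\le2kJ+2k\ln Z+2\int Wd\nu .
$$
Combining the three bounds,
$$
|b(\nu)|^2\le\min\{1,2J\}(V+\Lambda)\le2kJ+2\int Wd\nu+2J(2k\ln Z+\Lambda),
$$
which is \eqref{bary}.

\smallskip
\emph{Step 4: conclusion.} By the choice of $r$ and $k$,
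$$
T=r^2\frac\delta L+2\int Wd\mu,\qquad k\delta\le2\delta+\frac12\Big(1+C\frac{\ln L}{L}\Big)r^2\frac{\delta}{L}.
$$
Lemma \ref{key} and \eqref{K} now yield
$$
\Ent\le K\delta+\int Wd\mu\le C\delta(1+\Ent)+\frac12\Big(1+C\frac{\ln L}{L}\Big)T .
$$
For small $\delta_0$ we may move $C\delta\Ent$ to the left. Since $\delta\le\frac{\ln L}{L}$, this gives
$$
\Ent\le C\delta+\frac12\Big(1+C\frac{\ln L}{L}\Big)T .
$$
By \eqref{D} and \eqref{cen}, $\|u-1\|_{H^1}^2\le C\delta+\frac12(1+C\delta)\Ent$. The upper bound follows.

\medskip
\noindent 2. H\"older's inequality gives $T\le m_p(u)^{2/p}(\delta/L)^{1-2/p}$. Now apply part 1.

\medskip
\noindent 3. Let $\nu$ be a probability measure with a finite first moment. Taking $g=b(\nu)\cdot x/K$ and $\sigma=\mu$ in \eqref{DV}, we obtain
\begin{equation}\label{sg}
\frac12|b(\nu)|^2\le K\,\Ent(\nu|\mu).
\end{equation}
So Lemma \ref{key} applies with $W=0$. For every $K\ge1$ and every $K$-sub-Gaussian $\mu\in\mathcal F$, it gives
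\begin{equation}\label{first}
\Ent(\mu)\le K\delta(\mu),\qquad\text{that is,}\qquad \Ent(\mu)\le\frac{K}{2(K+1)}\I(\mu).
\end{equation}
By \eqref{D}, $\|u-1\|_2^2\le K\delta$ and $\|\nabla u\|_2^2\le\frac{K+1}{2}\delta$.

It remains to obtain the constant $K/2$ for $K\ge9$. We will apply \eqref{first} to auxiliary $5$-sub-Gaussian measures. Among probability measures $P$ on $\R^n$, minimize
$$
-\int\ln Q_P\,d\mu,\qquad Q_P(x)=\int e^{-\frac{|x-y|^2}{10}}dP(y)\le1 .
$$
The infimum is finite, as a Dirac mass shows. A minimizing sequence has a subsequence converging vaguely to a measure $P$ of mass at most one, and the corresponding functions $Q$ converge pointwise. By Fatou's lemma, the value at $P$ does not exceed the infimum. Hence $P\neq0$, and $P$ has mass one, since otherwise normalizing it would lower the value. So $P$ is a minimizer. Set
$$
h_y(x)=\frac{e^{-|x-y|^2/10}}{Q_P(x)},\qquad G(y)=\int h_y\,d\mu,\qquad d\mu_y=h_y\,d\mu .
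$$
Mixing $P$ with the Dirac mass at $y$ shows that $\int t^{-1}\ln\big(1+t(h_y-1)\big)d\mu\le0$ for $0<t\le\frac12$. The integrand is at least $-2$. Letting $t\to0$, Fatou's lemma gives $G(y)\le1$ for every $y$. Since $\int h_y(x)\,dP(y)=1$ for every $x$, we have $\int G\,dP=1$. Hence $G(y)=1$ for $P$-a.e.\ $y$. For such $y$, the measure $\mu_y$ is a probability measure and
$$
\int e^{\theta\cdot(x-y)}d\mu_y(x)=e^{\frac{5|\theta|^2}{2}}G(y+5\theta)\le e^{\frac{5|\theta|^2}{2}}\qquad(\theta\in\R^n).
$$
Therefore $b(\mu_y)=y$, and $\bar\mu_y$ is $5$-sub-Gaussian.

Let $(X,Y)$ have the law $h_y(x)\,d\mu(x)dP(y)$. Then $X$ has law $\mu$, $Y$ has law $P$, and $\mu_y$ is the law of $X$ given $Y=y$. In particular $Y=\E[X|Y]$ is square integrable. Put
$$
M(x)=\int y\,h_y(x)\,dP(y),\qquad \zeta=Y-M(X),\qquad \rho=\frac{2\nabla u}{u}\in L^2(\mu).
$$
Since $M(X)=\E[Y|X]$, the vector $\zeta$ is orthogonal to all square integrable functions of $X$. Differentiating under the integral sign, $\nabla\ln h_y(x)=\frac15(y-M(x))$. Hence
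$$
\int4\big\|\nabla\big(u\sqrt{h_y}\big)\big\|_2^2\,dP(y)=\E\Big|\rho(X)+\frac\zeta5\Big|^2=\I(\mu)+\frac1{25}\E|\zeta|^2<\infty ,
$$
and $\mu_y\in\mathcal F$ for $P$-a.e.\ $y$. Let $\bar\I=\int\I(\bar\mu_y)\,dP(y)$. The two expressions for the Fisher information in \eqref{tr} give
\begin{align*}
\bar\I&=\I(\mu)+\frac1{25}\E|\zeta|^2-\E|Y|^2,\\
\bar\I&=\E\Big|\rho(X)+\frac\zeta5-Y\Big|^2=\E\Big|\rho(X)-M(X)-\frac45\zeta\Big|^2\ge\frac{16}{25}\E|\zeta|^2 .
\end{align*}
Eliminating $\E|\zeta|^2$, we find
\begin{equation}\label{Ilow}
\I(\mu)\ge\frac{15}{16}\,\bar\I+\E|Y|^2 .
\end{equation}
On the other hand, $\ln u^2\in L^1(\mu)$, and for $P$-a.e.\ $y$,
$$
\int\ln u^2\,d\mu_y=\Ent(\bar\mu_y)+\frac{|y|^2}{2}-\Ent(\mu_y|\mu)\le\frac5{12}\I(\bar\mu_y)+\frac12\Big(1-\frac1K\Big)|y|^2 .
$$
Here we used \eqref{tr}, then \eqref{first} for $\bar\mu_y$ with the constant $5$, and \eqref{sg} for $\nu=\mu_y$. For $K\ge9$,
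$$
\frac5{12}=\frac12\cdot\frac89\cdot\frac{15}{16}\le\frac12\Big(1-\frac1K\Big)\frac{15}{16}.
$$
Integrating with respect to $P$ and using \eqref{Ilow}, we conclude that $\Ent(\mu)\le\frac12(1-\frac1K)\I(\mu)$. Equivalently, $\|\nabla u\|_2^2=\frac14\I(\mu)\le\frac K2\delta$.
\end{proof}

\begin{remark}\label{rem}
If $d\mu=u^2d\gamma$ is a centered probability measure satisfying \eqref{bds}, then $M\ge1$ and the usual symmetrization argument gives
$$
\int e^{\theta\cdot x}d\mu\le\iint\cosh\big(\theta\cdot(x-y)\big)d\mu(x)d\mu(y)\le1+\sum_{j\ge1}\frac{M\,j!\,|\theta|^{2j}}{a^j\,(2j)!}\le e^{\frac{M|\theta|^2}{2a}} .
$$
So part 3 of Theorem \ref{main}, with $K=\max\{1,M/a\}$, contains \cite[Theorem 1]{BDS1}.
\end{remark}

\begin{remark}
The factor $1+\Ent$ in the bound for $\|u-1\|_2^2$ in \eqref{cen} cannot be dropped. The measures $(1-t)\gamma_{-e_1}+t\gamma_{(1-t)e_1/t}$ are centered and their deficit tends to $0$ as $t\to0$ by \eqref{mix}, yet they converge to $\gamma_{-e_1}$. For this reason we used \eqref{L2} itself, and not the centered form considered in \cite[Lemma 1.3]{In}.
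\end{remark}

\begin{proof}[Proof of Theorem \ref{opt}]
One family of measures gives all the lower bounds. For $0\le s<1$, let $N_s$ be the centered Gaussian measure with covariance $(1-s)\mathrm{Id}$. As $s\to0$,
\begin{equation}\label{gauss}
\I(N_s)=\frac{ns^2}{1-s}\sim ns^2,\qquad \delta(N_s)=\frac n2\Big(\frac{s}{1-s}+\ln(1-s)\Big)\sim\frac{ns^2}{4}.
\end{equation}
Fix a probability measure $d\beta=\psi^2dx$ with $\psi\in C_c^\infty(B_1)$ even and nonnegative. Let $\beta_\pm$ be its translates by $\pm Re_1$, and for $0<t<1$ define
$$
\mu_{s,t,R}=(1-t)N_s+\frac t2(\beta_++\beta_-)\in\mathcal F .
$$
This measure is even, hence centered. By \eqref{tr}, $\delta(\beta_\pm)=\delta(\beta)$ and $\Ent(\beta_\pm)\ge R^2/2$. The weights have entropy $S\le t\ln\frac1t+2t$. With $c_n=2+\delta(\beta)$, \eqref{mix} yields
\begin{equation}\label{test}
\delta(\mu_{s,t,R})\le\delta(N_s)+t\ln\frac1t+c_nt,\qquad \Ent(\mu_{s,t,R})\ge\frac{tR^2}{2}-t\ln\frac1t-2t .
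\end{equation}
Below, $d$ is small and $\varepsilon=\varepsilon(d)$. Note that $\varepsilon\ln\frac1\varepsilon\sim d$.

\medskip
\noindent 1. Let $u\ge0$ be admissible in the definition of $\omega(d)$, and let $d\mu=u^2d\gamma$. We may assume $\delta(u)>0$. Let $E$ be the exterior of a ball centered at the origin with $\mu(E)=\varepsilon$, and put $\tau=\int_E\Psi(|x|^2)\,d\mu$. Since $\varepsilon(\cdot)$ is increasing, Jensen's inequality gives
$$
T(u)\le\int_E|x|^2d\mu\le\varepsilon\,\Psi^{-1}(\tau/\varepsilon).
$$
By Theorem \ref{main}, uniformly in $u$,
\begin{equation}\label{up}
\|u-1\|_{H^1}^2\le Cd+\Big(\frac14+o(1)\Big)\varepsilon\,\Psi^{-1}\Big(\frac\tau\varepsilon\Big).
\end{equation}
Since $\tau\le\alpha$ and $\Psi^{-1}(y)=o(y)$ as $y\to\infty$, it follows that $\omega(d)\to0$. Up to this point the argument also applies to $\alpha=\alpha_0$.

Now $\int|u^2-1|\,d\gamma\le2\sqrt{\omega(d)}$. For each fixed $\ell>0$ this implies
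$$
\tau\le\alpha-\int_{\R^n\setminus E}\min\{\Psi(|x|^2),\ell\}\,d\mu\le\alpha-\int\min\{\Psi(|x|^2),\ell\}\,d\gamma+2\ell\sqrt{\omega(d)}+\ell\varepsilon .
$$
Letting first $d\to0$ and then $\ell\to\infty$, we see that $\tau\le(1+o(1))(\alpha-\alpha_0)$ uniformly in $u$. The function $\Psi^{-1}$ is concave and vanishes at $0$, so $\Psi^{-1}(cy)\le c\,\Psi^{-1}(y)$ for $c\ge1$. Thus \eqref{up} gives the required upper bound.

For the lower bound, fix $\eta\in(0,1)$ and take
$$
s=0,\qquad t=(1-\eta)\varepsilon,\qquad (R+1)^2=\Psi^{-1}\Big(\frac{\alpha-\alpha_0}{\varepsilon}\Big).
$$
Then $R\to\infty$ and
$$
\int\Psi(|x|^2)\,d\mu_{0,t,R}\le\alpha_0+t\,\Psi\big((R+1)^2\big)\le\alpha .
$$
Moreover $t\ln\frac1t+c_nt=(1-\eta+o(1))d\le d$. By \eqref{test}, the square root of $d\mu_{0,t,R}/d\gamma$ is admissible. By \eqref{D} and \eqref{test},
$$
\omega(d)\ge\frac12\Ent(\mu_{0,t,R})\ge\frac{tR^2}{4}-d=\Big(\frac{1-\eta}{4}+o(1)\Big)\varepsilon\,\Psi^{-1}\Big(\frac{\alpha-\alpha_0}{\varepsilon}\Big)-d .
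$$
As $\eta$ is arbitrary, the asymptotic formula follows. Since $d\sim\varepsilon\ln\frac1\varepsilon$, the formula shows that $\omega(d)=O(d)$ if and only if $\Psi^{-1}(y)=O(\ln y)$ as $y\to\infty$. This is equivalent to $\liminf_{s\to\infty}s^{-1}\ln\Psi(s)>0$.

\medskip
\noindent 2. For $\alpha>\alpha_0=m_p(1)$ the claim follows from part 1, because $d=o(\varepsilon^{1-2/p})$. Let $\alpha=\alpha_0$. We must show that $\omega(d)$ has the order $d^{1/p}\varepsilon^{1-2/p}$, and we note that $d=o(d^{1/p}\varepsilon^{1-2/p})$.

Take $u$, $E$, and $\tau$ as in part 1. For small $d$ we have $\Ent(\mu)\le2\omega(d)\le1$, so \eqref{cen} gives $\|u-1\|_2\le C\sqrt d$. The function $w=u\mathbf 1_{\R^n\setminus E}$ then satisfies $\|w-1\|_2\le C\sqrt d+\sqrt\varepsilon$. Since $m_p(u)\le m_p(1)$ and $1-w^2\le2(1-w)$,
$$
\tau=m_p(u)-\int|x|^pw^2d\gamma\le2\int|x|^p(1-w)\,d\gamma\le C_{n,p}\sqrt d .
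$$
Inserting this in \eqref{up} proves the upper bound.

For the lower bound, take $s=\sqrt{d/n}$ and $t=\varepsilon/2$, and define $R$ by $t(R+1)^p=s\alpha_0$. Then $R\to\infty$, and the $p$-th moment of $\mu_{s,t,R}$ is at most $(1-s)^{p/2}\alpha_0+s\alpha_0\le\alpha_0$. By \eqref{gauss} and \eqref{test}, its deficit is at most $(\frac34+o(1))d$. As before,
$$
\omega(d)\ge\frac{tR^2}{4}-d\ge c_{n,p}\,d^{\frac1p}\varepsilon^{1-\frac2p},\qquad c_{n,p}>0 .
$$

\medskip
\noindent 3. The measures $N_s$ are $K$-sub-Gaussian for every $K\ge1$, and $\frac14\I(N_s)/\delta(N_s)\to1$ as $s\to0$ by \eqref{gauss}. So the best constant is at least $1$.

Now let $1<K_1<K_2<K$, $t=e^{-R^2/(2K_1)}$, and $\mu=\mu_{0,t,R}$. The measure $\frac12(\beta_++\beta_-)$ is even and supported in $B_{R+1}$. Using $\cosh y-1\le\frac{y^2}{2}e^y$ for $y\ge0$ and $(R+1)|\theta|\le\frac{(R+1)^2}{2K_2}+\frac{K_2|\theta|^2}{2}$, we obtain
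\begin{align*}
\int e^{\theta\cdot x}d\mu&\le e^{\frac{|\theta|^2}{2}}+t\big(\cosh((R+1)|\theta|)-1\big)\\
&\le e^{\frac{K_2|\theta|^2}{2}}\Big(1+t(R+1)^2e^{\frac{(R+1)^2}{2K_2}}\,\frac{|\theta|^2}{2}\Big).
\end{align*}
Since $K_1<K_2$, the coefficient $t(R+1)^2e^{(R+1)^2/(2K_2)}$ tends to $0$ as $R\to\infty$. For large $R$ it is below $K-K_2$, and then $\mu$ is $K$-sub-Gaussian. By \eqref{test},
$$
\delta(\mu)\le t\Big(\frac{R^2}{2K_1}+c_n\Big),\qquad \Ent(\mu)\ge t\Big(\frac{(K_1-1)R^2}{2K_1}-2\Big).
$$
The deficit is positive, because $\mu$ is centered and differs from $\gamma$. Writing $d\mu=u^2d\gamma$ and using \eqref{D}, we get
$$
\liminf_{R\to\infty}\frac{\|\nabla u\|_2^2}{\delta(u)}=\liminf_{R\to\infty}\frac12\Big(\frac{\Ent(\mu)}{\delta(\mu)}+1\Big)\ge\frac{K_1}{2}.
$$
As $K_1$ can be taken arbitrarily close to $K$, the best constant is at least $K/2$.
\end{proof}

\end{document}
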